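\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Gbar}{\overline{\boldsymbol{\Gamma}}}
\newcommand{\Del}{\boldsymbol{\Delta}}
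\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Norm}{Norm}

\title{Beyond the Gap: a Critical Context Length\\for Rank Collapse in Deep Softmax Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialised softmax attention matrix has one dominant singular value, and subtracting the corresponding rank-one part keeps the tokens from collapsing within a single layer. For long contexts, the spectrum after \textit{many} such layers has been analysed only for a surrogate in which attention ignores the tokens, and collapse in depth was thought to be unavoidable. We settle the question for genuine multi-head key-query attention, with skip connections, normalisation and an optional MLP, started from nearly orthogonal tokens. There is a sharp threshold in the ratio of the context length $T$ to the embedding dimension $d$. Without an MLP, at inverse temperature $\beta$, it lies at
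\[
T/d=(e^{\beta^2}-1-\beta^2)/\beta^2 .
\]
(i) At or above the threshold, the rank per token decays exponentially with depth for every residual strength. (ii) Below it, for every small enough constant residual strength, the stable rank remains proportional to $T$ through any polynomial number of layers. (iii) In the second phase the token covariance forgets its input spectrum and, as the residual strength tends to zero, approaches an explicit Wachter law. The proof rests on a bound for the largest eigenvalue that is uniform in both width and depth.
\end{abstract}

\section{Introduction}\label{sec:intro}

A transformer \cite{vaswani} is hard to train if, already at initialisation, its layers squeeze the tokens into a subspace of small dimension. This failure, called rank collapse, was first identified along depth \cite{dong,noci22}. Nait Saada, Naderi and Tanner \cite{gap} found that it also occurs along \textit{width}, that is, as the context grows, and traced it to the gap between the top two singular values of the attention matrix $\bA$. Their remedy replaces $\bA$ by $\bA^\perp=\bA-T^{-1}\mathbf 1_{T\times T}$. Modifications of this kind are used in practice \cite{ali,ye}.

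Does a deep network with this remedy keep its rank? The multi-layer theory of \cite{gap} cannot tell. It draws each attention matrix independently of the tokens, omits skip connections and normalisation, and keeps the depth fixed. Its authors argue, with support from experiments, that a change to the attention layer can postpone collapse in depth but cannot prevent it. We answer the question for the actual softmax mechanism. Collapse in depth is unavoidable exactly when the context length reaches an explicit multiple of the embedding dimension. Below that multiple it can be prevented for more than any polynomial number of layers.

The mechanism is easy to describe informally. Let $\Sig$ be the covariance of the unit-norm tokens and let $m=T^{-1}\Tr\Sig^2$, so that $T/m$ is an effective rank. A residual branch perturbs the tokens by a random matrix whose covariance is close to $\lambda\Sig+\nu\bI$. The term $\nu\bI$ comes from the nonlinear part of the branch, and it pulls every correlation between tokens towards zero at rate $\nu$. Since $d$ is finite, each correlation also receives noise of variance $2(\lambda+\nu)/d$. With $\gamma=T/d$, these two effects suggest
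\begin{equation}\label{eq:informal}
\dot m=-2\nu(m-1)+2\gamma(\lambda+\nu).
\end{equation}
In an MLP, $\lambda$ is a constant. In attention, keys and values are computed from the same tokens, and as a result $\lambda$ contains the term $\beta^2m/\gamma$. A loss of rank therefore strengthens the noise that caused it. The feedback is stable if and only if $\nu>\beta^2$.

Two obstacles separate this picture from a proof. At a constant residual strength the equation for $m$ is not closed: the linear part of attention is cubic in the tokens, so each spectral moment is driven by higher ones. We must therefore bound the \textit{largest} eigenvalue by a constant through polynomially many layers. Furthermore, the entries of $\bA$ are dependent and roughly log-normal, so a direct concentration argument loses a factor $T^{o(1)}$, which this bound cannot absorb. Lemmas \ref{lem:edge} and \ref{lem:lip} deal with these two points.

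\subsection{Related work}

The closest results concern one layer with orthonormal inputs. Hayase, Collins and Karakida \cite{hck} observed that key-query attention is not an i.i.d.\ Markov matrix, and proved that its singular values follow those of the rescaled scores plus independent Gaussian noise. The constants $\beta^2$ and $e^{\beta^2}-1-\beta^2$ appear there as the weights of these two parts. Hayase and Karakida \cite{hk} treat several heads, and Jerschow \cite{jerschow} rules out further outliers. We borrow from these works the way the softmax denominators are removed. Their theorems cannot be iterated, since the output of the first layer is no longer orthonormal.

Deep attention has mostly been studied through correlations between pairs of tokens. The shaped transformer \cite{noci23} has a non-degenerate limit in depth, for a fixed number of tokens and vanishing scores. Statistical physics calculations \cite{cowsik,gg} and a simplified model \cite{chen} describe how the average correlation depends on the initial scales. Continuous-depth models with random weights are analysed in \cite{fedorov,koubbi,scardala}; the last of these finds a threshold for local clustering, which does not depend on the number of tokens. The collapse studied here is of another kind. In our limit every pair of tokens stays nearly orthogonal on both sides of the threshold, and the transition is seen in the spectrum.

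For MLPs, Hermite expansions of the layer kernel go back to \cite{daniely}, and their nonlinear part is known to push normalised representations towards orthogonality \cite{joudaki}. Fan and Wang \cite{fanwang} compute spectra at fixed depth in the proportional regime, and \cite{daneshmand} prove that batch normalisation protects the rank at large depth. Stationary spectra that balance multiplicative noise against an additive term also arise in matrix Kesten recursions \cite{gautie}. To our knowledge, no earlier work locates the threshold below, or controls the spectrum of deep token-dependent softmax attention when $T$ is proportional to $d$.

\subsection{Organisation of the paper}

Section \ref{sec:layer} defines the network and computes the covariance of one residual branch for a general input. Section \ref{sec:depth} states the threshold (Theorem \ref{thm:main}), the spectrum at large depth (Theorem \ref{thm:law}) and a bound on gradients (Proposition \ref{prop:grad}). Section \ref{sec:insights} discusses consequences and limitations. All proofs are in the Appendix.

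\section{Attention layers with general inputs}\label{sec:layer}

\subsection{Spectra and ranks}

The tokens are the rows of $\bX\in\R^{T\times d}$ and have unit length. Throughout, $T\to\infty$ and $\gamma_T\coloneqq T/d\to\gamma\in(0,\infty)$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\tr=T^{-1}\Tr$. For the covariance $\Sig=\bX\bX^\top$, set
\[
m_k(\Sig)\coloneqq\tr\Sig^k,\qquad r(\Sig)\coloneqq\max_{i\ne j}|\Sigma_{ij}|.
\]
Then $m_0=m_1=1$ and $1\le m_2\le\|\Sig\|$. As in \cite{gap}, we measure collapse by the \textit{stable rank} $\sr(\Sig)=\|\Sig\|_F^2/\|\Sig\|^2$. We also use the \textit{effective rank} $\er(\Sig)=(\Tr\Sig)^2/\Tr\Sig^2$. They satisfy
\begin{equation}\label{eq:ranks}
\frac{T}{\|\Sig\|^2}\le\sr(\Sig)\le\er(\Sig)=\frac{T}{m_2(\Sig)}.
\end{equation}
An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(T^{-D})$ for every $D>0$.

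\subsection{The network at initialisation}

Fix a number of heads $n\ge1$, an inverse temperature $\beta>0$ and a Lipschitz activation $\phi$ with $\E\phi(\xi)=0$ for $\xi\sim\mathcal N(0,1)$. With $d_{qk}=\lfloor d/n\rfloor$, head $h$ computes
\[
\bS_h=\frac{\beta}{\sqrt{d_{qk}}}\,\bX\bW^Q_h{\bW^K_h}^\top\bX^\top,\qquad
\bA_h^\perp=\softmax(\bS_h)-\frac1T\mathbf 1_{T\times T}.
\]
For a \textit{residual strength} $\eps>0$ that does not depend on $T$, the layers are
\begin{equation}\label{eq:model}
\bX_\ell=\Norm\big(\bX_{\ell-1}+\eps\bF_\ell(\bX_{\ell-1})\big),\qquad
\bF(\bX)=\frac1{\sqrt n}\sum_{h=1}^n\bA_h^\perp\bX\bW^V_h+\frac1d\,\phi(\bX\bW^1)\bW^2,
\end{equation}
where $\Norm$ rescales each row to unit length. The matrices $\bW_h^Q,\bW_h^K\in\R^{d\times d_{qk}}$ and $\bW^V_h,\bW^1,\bW^2\in\R^{d\times d}$ have independent $\mathcal N(0,1)$ entries and are drawn afresh in each layer. For $n=1$ and $\phi=0$ this is the gap-free layer of \cite{gap}, with the same scaling of the values, placed on a normalised residual stream. We write $\Sig_\ell=\bX_\ell\bX_\ell^\top$.

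The input is deterministic, has unit rows and satisfies, for some constant $\Lambda_0$,
\begin{equation}\label{eq:input}
\|\Sig_0\|\le\Lambda_0,\qquad r(\Sig_0)\to0.
\end{equation}
This covers orthonormal tokens. It also covers, almost surely and for every $\gamma$, independent uniformly distributed ones.

\subsection{The linear and nonlinear parts of a layer}

Let $a_\phi=(\E[\xi\phi(\xi)])^2$ and $\nu_\phi=\E[\phi(\xi)^2]-a_\phi\ge0$. The two coefficients in \eqref{eq:informal} are
\begin{equation}\label{eq:coeffs}
\lambda(m)\coloneqq\frac{\beta^2m}{\gamma}+a_\phi,\qquad
\nu\coloneqq\frac{e^{\beta^2}-1-\beta^2}{\gamma}+\nu_\phi .
\end{equation}
To see where they come from, apply $f(x)=e^{x-\beta^2/2}$ entrywise, put $\bPi=\bI-T^{-1}\mathbf 1_{T\times T}$, and define
\begin{equation}\label{eq:H}
\bB_h=\frac{\sqrt d}{T}f(\bS_h)\bPi,\qquad
\bH=\Big[\frac{\bB_1\bX}{\sqrt n},\dots,\frac{\bB_n\bX}{\sqrt n},\frac{\phi(\bX\bW^1)}{\sqrt d}\Big],\qquad
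\bY=\frac{\bH\bW}{\sqrt d},
\end{equation}
where $\bW$ stacks $\bW_1^V,\dots,\bW_n^V,\bW^2$. Lemma \ref{lem:lip} implies that $\bY$ approximates $\bF(\bX)$ in operator norm. Given $\bH$, the columns of $\bY$ are independent with law $\mathcal N(0,\Gam/d)$, where $\Gam\coloneqq\bH\bH^\top$. Write $\Gbar\coloneqq\E\Gam$, and let $\cX_\Lambda$ be the set of $\bX$ with unit rows and $\|\Sig\|\le\Lambda$.

\begin{proposition}[Covariance of the residual branch]\label{prop:kernel}
For $\bX\in\cX_\Lambda$ there are $\kappa_0,\kappa_1,\ldots\ge0$, depending on $\bX$, such that $\overline\Gamma_{ij}=\sum_{k\ge0}\kappa_k\Sigma_{ij}^k$ for all $i,j$. Put $s=\sum_{k\ge2}\kappa_k$, $m=m_2(\Sig)$ and $r=r(\Sig)$. Then, uniformly on $\cX_\Lambda$ as $T\to\infty$,
\[
T\kappa_0\le C(1+\Lambda r)+o(1),\qquad \kappa_1=\lambda(m)+o(1),\qquad |s-\nu|\le C\Lambda r+o(1),
\]
where $C$ does not depend on $\Lambda$.
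\end{proposition}

\section{How width decides collapse in depth}\label{sec:depth}

\subsection{The threshold}

The following theorem is our main result.

\begin{theorem}[Sharp threshold for rank collapse]\label{thm:main}
Consider the network \eqref{eq:model} with an input satisfying \eqref{eq:input}.
\begin{enumerate}
\item[(i)] Suppose $\nu\le\beta^2$. For every $\eps>0$ there is $c>0$ such that, for every fixed $\ell$, w.o.p.
\[
\sr(\Sig_\ell)\le\er(\Sig_\ell)\le e^{-c\ell}\,T.
\]
\item[(ii)] Suppose $\nu>\beta^2$. There are $\Lambda,\eps_0>0$ such that, for every $\eps\le\eps_0$ and $D>0$, w.o.p.
\[
\|\Sig_\ell\|\le\Lambda\quad\text{and}\quad\sr(\Sig_\ell)\ge T/\Lambda^2\qquad\text{for all }\ell\le T^D.
\]
\end{enumerate}
When $\phi=0$, case (ii) holds if and only if $\gamma<\gamma_c\coloneqq(e^{\beta^2}-1-\beta^2)/\beta^2$.
\end{theorem}

Part (ii) is not a consequence of the layers being close to the identity. The spectrum changes appreciably within about $\eps^{-2}$ layers, a number that does not grow with $T$. The next proposition follows this evolution in both phases and makes \eqref{eq:informal} rigorous.

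\begin{proposition}[Effective rank along depth]\label{prop:profile}
Let $m(t)$ solve
\begin{equation}\label{eq:ode}
\dot m=2\big[(1+\gamma)\nu+\gamma a_\phi-(\nu-\beta^2)m\big],\qquad m(0)=m_2(\Sig_0).
\end{equation}
Fix $t_*<\infty$; if $\nu>\beta^2$, the value $t_*=\infty$ is also allowed. There are $\Lambda,C,\eps_0>0$ such that, for every $\eps\le\eps_0$ and $D>0$, w.o.p.
\[
\|\Sig_\ell\|\le\Lambda,\qquad r(\Sig_\ell)\le\eps,\qquad|m_2(\Sig_\ell)-m(\eps^2\ell)|\le C\eps
\qquad\text{for all }\ell\le\min(t_*/\eps^2,T^D).
\]
\end{proposition}

\subsection{The spectrum at large depth}

Suppose that $\nu>\beta^2$, and set
\[
\theta=\frac{(1+\gamma)\beta^2+\gamma a_\phi}{\nu-\beta^2},\qquad x_\pm=\big(\sqrt{1+\theta}\pm\sqrt{\gamma+\theta}\big)^2,
\]
\begin{equation}\label{eq:wachter}
\mu(dx)=\Big(1-\frac1\gamma\Big)_+\delta_0(dx)+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(\gamma+\theta x)}\,\mathbf 1_{[x_-,x_+]}(x)\,dx .
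\end{equation}
This is Wachter's law for a ratio of two independent Wishart matrices \cite{wachter}, scaled to have mean one.

\begin{theorem}[Stationary spectrum]\label{thm:law}
Suppose $\nu>\beta^2$. For every $k$ there are $C_k,c_k>0$ such that, for every $\eps\le\eps_0$ and $D>0$, w.o.p.
\[
\Big|m_k(\Sig_\ell)-\int x^k\,d\mu\Big|\le C_k\big(\eps+e^{-c_k\eps^2\ell}\big)\qquad\text{for all }\ell\le T^D.
\]
\end{theorem}

The limit does not depend on the input, and its second moment is $1+\gamma+\theta$. For $\phi=0$, the effective rank per token at large depth is therefore
\[
\frac{1-\gamma/\gamma_c}{1+\gamma}+O(\eps).
\]
The leading term vanishes linearly at the threshold, where the edge $x_+$ diverges.

\subsection{Gradients}

The bound on $\|\Sig_\ell\|$ also controls derivatives, including the paths through queries and keys.

\begin{proposition}[Gradients of order one]\label{prop:grad}
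Let $\phi$ be continuously differentiable and let $t_*$ be as in Proposition \ref{prop:profile}. Let $\bU_\ell$ be the derivative of $\bX_\ell$ with respect to $\bX_0$ in a deterministic direction $\bU_0\neq0$ whose rows are orthogonal to the corresponding tokens. There are $C,\eps_0>0$ such that, for $\eps\le\eps_0$, fixed $\ell\le t_*/\eps^2$ and $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,
\[
e^{-C\eps^2\ell}\le\frac{\|\bU_\ell\|_F^2}{\|\bU_0\|_F^2}\le\delta^{-1}e^{C\eps^2\ell}.
\]
\end{proposition}

In particular, a network with a large number $L$ of layers and $\eps=L^{-1/2}$ has, in either phase, a stable rank of order $T$ and directional derivatives of order one. The constants do not depend on $L$.

\section{Further Insights}\label{sec:insights}

\paragraph{Choosing the temperature.} At the usual value $\beta=1$, the critical context length of an attention-only network is $(e-2)d\approx0.72\,d$. Longer contexts need larger scores: for large $\gamma$, the threshold is at $\beta^2=\log\gamma+\log\log\gamma+o(1)$. This resembles the scale $\sqrt{\log T}$ of \cite{gg}, but once the gap is removed the relevant quantity is $T/d$.

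\paragraph{The role of the MLP.} The threshold depends on $\phi$ only through $\nu_\phi$. A linear MLP does not move it. If $\nu_\phi\ge\beta^2$, then every ratio $\gamma$ lies in the non-collapsing phase.

\paragraph{What the surrogate misses.} For the i.i.d.\ Markov matrices of \cite{gap}, the rows of $\bA^\perp$ are i.i.d., centred and independent of the tokens. Hence $\E[\bA^\perp\Sig{\bA^\perp}^\top]$ is a multiple of the identity, and the term $\beta^2m/\gamma$ that creates the threshold is absent.

\paragraph{What remains open.} We do not determine the largest admissible $\eps_0$. Theorem \ref{thm:main}(i) lets $T\to\infty$ before $\ell\to\infty$, so it shows that the rank becomes a vanishing fraction of $T$ without identifying its final size. Causal masks, strongly correlated inputs and head dimensions of smaller order than $d$ are not covered.

\section{Conclusion}

Once the spectral gap is removed, the fate of a deep attention network is decided by a competition inside the softmax. Its linear part destroys rank at a rate that grows as rank is lost, and its nonlinear part restores rank at a constant rate. The two balance at an explicit context length. Below it, a small constant residual strength preserves a positive fraction of the rank through polynomially many layers. From that length on, no constant residual strength does.

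\newcommand{\etalchar}[1]{$^{#1}$}
\newpage
\appendix

\section{Appendix}

The Appendix has three parts.
\begin{itemize}
\item Section \ref{sec:tools} fixes conventions and states the published results that we use.
\item Section \ref{sec:proofs} proves the statements of the main text.
\item Section \ref{sec:lemmas} proves five lemmas. From Section \ref{sec:proofs} they use only the proof of Proposition \ref{prop:kernel}, which needs no lemma.
\end{itemize}

\subsection{Conventions and tools}\label{sec:tools}

Constants may depend on $\gamma,\beta,n,\phi,\Lambda_0$, and a subscript marks any further dependence. The constants $C$, $C_\Lambda$ and those in $O(\cdot)$ never depend on $\eps$ or $T$. We fix $\Lambda$ and $\eps$ first and then take $T$ large, so $o(1)$ terms may depend on both. A random quantity is ``$o(1)$ w.o.p.'' if, for each $\eta>0$, its size is at most $\eta$ w.o.p.

Statements about one layer are uniform over $\bX\in\cX_\Lambda$ and over deterministic test vectors and matrices of bounded norm. By conditioning on the earlier layers and taking a union bound, they hold simultaneously for polynomially many indices and for polynomially many layers with inputs in $\cX_\Lambda$. For a given $\bX$ we abbreviate
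\[
m=m_2(\Sig),\qquad r=r(\Sig),\qquad\lambda=\lambda(m),\qquad\alpha=\beta^2m/\gamma,\qquad v=\overline\Gamma_{ii}=\kappa_0+\kappa_1+s.
\]
The symbol $\circ$ denotes the entrywise product. Two standard Gaussian vectors are \textit{$\rho$-correlated} if they are jointly Gaussian with cross-covariance $\rho\bI$.

\begin{enumerate}
\item[(T1)] An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. A standard Gaussian $k\times l$ matrix has expected norm at most $\sqrt k+\sqrt l$. The unit sphere of $\R^T$ has a net of at most $9^T$ points on which the bilinear form of any matrix, and the quadratic form of any positive semidefinite matrix, attains half of its norm. See \cite{vershynin}.

\item[(T2)] \textit{Maurey--Pisier inequality} \cite[Theorem 2.2]{pisier}. If $\Phi$ is a bounded, locally Lipschitz map into a finite-dimensional normed space, $g,\dot g$ are independent standard Gaussian vectors and $p\ge1$, then $\E\|\Phi(g)-\E\Phi(g)\|^p\le(\pi/2)^p\,\E\|D\Phi(g)[\dot g]\|^p$.

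\item[(T3)] If $\bM\in\R^{T\times T}$ is deterministic, its rows and columns have length at most $\sigma$, and $\bG$ is a standard Gaussian matrix, then $(\E\|\bM\circ\bG\|^p)^{1/p}\le C(\sigma+\sqrt p\,\max_{ij}|M_{ij}|)$ for $p\ge\log T$. This is \cite[Theorem 3.1]{bvh} combined with (T1).

\item[(T4)] \textit{Mehler's formula.} If $g,g'$ are $\rho$-correlated and $\Phi$ is vector-valued and square integrable, then $\E\langle\Phi(g),\Phi(g')\rangle=\sum_k\rho^k\,\E|\Phi_k(g)|^2$, where $\Phi_k$ is the Hermite component of $\Phi$ of degree $k$.
\end{enumerate}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Condition on the key matrices. The $i$-th row of $\bH$ is then $\Phi(g_i)$, where $\Phi$ does not depend on $i$ and $g_i$ lists the $i$-th rows of $\bX\bW_1^Q,\dots,\bX\bW_n^Q,\bX\bW^1$. The vectors $g_i,g_j$ are $\Sigma_{ij}$-correlated. Averaging (T4) over the keys gives a series $\sum_k\kappa_k\rho^k$ with $\kappa_k\ge0$, defined for all $\rho\in[-1,1]$ and equal to $\overline\Gamma_{ij}$ at $\rho=\Sigma_{ij}$.

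The MLP block contributes $0$, $a_\phi$ and $\nu_\phi$ to $\kappa_0$, $\kappa_1$ and $s$. The attention blocks together contribute $\E G$ to the series, where
\begin{equation}\label{eq:G}
G=\frac d{T^2}f(z)^\top\bP f(z'),\qquad\bP=\bPi\Sig\bPi,\qquad
z=\frac{\beta\bX\bW^Kq}{\sqrt{d_{qk}}},\qquad z'=\frac{\beta\bX\bW^Kq'}{\sqrt{d_{qk}}},
\end{equation}
and $q,q'\in\R^{d_{qk}}$ are $\rho$-correlated and independent of $\bW^K$. Put
\[
b=\frac{\beta|q|}{\sqrt{d_{qk}}},\qquad b'=\frac{\beta|q'|}{\sqrt{d_{qk}}},\qquad c=\frac{\beta^2\langle q,q'\rangle}{d_{qk}},\qquad w=e^{(b^2+b'^2)/2-\beta^2}.
\]
The Gaussian moment generating function gives $\E[f(z_i)f(z'_j)\mid q,q']=we^{c\Sigma_{ij}}$. Since the entries of $\bP$ sum to zero,
\begin{equation}\label{eq:condG}
\E[G\mid q,q']=\gamma_T^{-1}w\,\psi(c),\qquad\psi(c)=\sum_{k\ge1}\omega_k\frac{c^k}{k!},\qquad\omega_k=\tr(\bP\Sig^{\circ k})\in[0,\Lambda].
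\end{equation}
The matrix $\bP-\Sig$ has rank at most two and norm at most $\Lambda$, and $\|\Sig^{\circ k}\|\le\Lambda$ by the Schur product theorem. Hence $\omega_k=T^{-1}\sum_{ij}\Sigma_{ij}^{k+1}+O(\Lambda^2/T)$, which gives
\[
\omega_1=m+o(1),\qquad\sup_{k\ge2}|\omega_k-1|\le\Lambda r+o(1).
\]

Uniformly in $\rho$, the triple $(b^2,b'^2,c)$ converges in probability to $(\beta^2,\beta^2,\beta^2\rho)$, and its exponential moments of each fixed order are bounded for large $T$. Thus $\E G=\gamma^{-1}\psi(\beta^2\rho)+o(1)$ uniformly in $\rho$. Both $\E G$ and $\gamma^{-1}\psi(\beta^2\rho)$ are power series in $\rho$ with non-negative coefficients of total mass $O_\Lambda(1)$. Their difference quotients between $0$ and $\rho>0$ are therefore within $O_\Lambda(\rho)$ of their linear coefficients. Letting $T\to\infty$ and then $\rho\to0$ shows that $\kappa_1=\lambda+o(1)$. Evaluating at $\rho=1$ and $\rho=0$ then gives the estimate for $s$.

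At $\rho=0$ the symmetry $q'\mapsto-q'$ removes the odd powers of $c$, so
\[
\kappa_0\le\gamma_T^{-1}\big(1+\Lambda r+o(1)\big)\,\E[w(\cosh c-1)].
\]
The last expectation is at most $(\E c^4)^{1/2}(\E w^2e^{2|c|})^{1/2}\le C/T$.
\end{proof}

We record two consequences. The matrix $\Gbar-\kappa_0\mathbf 1_{T\times T}-\kappa_1\Sig-s\bI$ has zero diagonal, and its other entries are at most $s\Sigma_{ij}^2\le sr|\Sigma_{ij}|$ in absolute value. Bounding its norm by its largest absolute row sum gives
\begin{equation}\label{eq:loewner}
\Gbar\preceq\kappa_1\Sig+\big(T\kappa_0+s+s\max_i(\Sig^2)_{ii}\big)\bI .
\end{equation}
Bounding the lengths of its columns, with $(\Sig^2)_{ii}\le\Lambda$, gives
\begin{equation}\label{eq:columns}
\max_i\big|(\Gbar-\lambda\Sig-\nu\bI)e_i\big|=O_\Lambda(r)+o(1),\qquad v=\lambda+\nu+O_\Lambda(r)+o(1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:profile}]
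Choose $M\ge\Lambda_0$ such that every solution of \eqref{eq:ode} started in $[1,\Lambda_0]$ stays below $M-1$ up to time $t_*$. This is possible for $t_*=\infty$ when $\nu>\beta^2$. Take $\Lambda$, $\eps_0$ and $\tau_M$ from Lemma \ref{lem:edge}.

The drift $\mathcal D_2$ of Lemma \ref{lem:step}(d) equals the right-hand side of \eqref{eq:ode}. The two lemmas therefore show that, w.o.p., $m_2(\Sig_\ell)$ follows the Euler scheme for \eqref{eq:ode} with step $\eps^2$ and error $O(\eps^3)$ per step, up to layer $\min(\tau_M,T^D)$. The exact solution $m(\eps^2\ell)$ does the same. Their difference $\delta_\ell$ satisfies $\delta_0=0$ and, for small $\eps$,
\[
|\delta_{\ell+1}|\le\big(1-2(\nu-\beta^2)\eps^2\big)|\delta_\ell|+C\eps^3 .
\]
Summing the geometric series gives $|\delta_\ell|\le C\eps$ for $\ell\le\min(\tau_M,t_*/\eps^2,T^D)$. If $C\eps<1$, then $m_2(\Sig_\ell)<M$ at all these layers, so none of them is $\tau_M$. Hence $\tau_M>\min(t_*/\eps^2,T^D)$, and all three claims follow.
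\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from Proposition \ref{prop:profile} with $t_*=\infty$ and from \eqref{eq:ranks}.

For part (i), fix any $\eps>0$. By Lemma \ref{lem:step}(a,b) and induction, for each fixed $\ell$ there is $\Lambda_\ell$ such that w.o.p.\ $\|\Sig_\ell\|\le\Lambda_\ell$ and $r(\Sig_\ell)=o(1)$. Consider a layer with such an input, and let $m'$ be the second moment of its output. By \eqref{eq:columns} we may replace $\Gbar$ by $\lambda\Sig+\nu\bI$ and $v$ by $\lambda+\nu$, at a cost of $o(1)$. Then
\[
\tr(\Sig+\eps^2\Gbar)^2=(1+\eps^2v)^2+(1+\eps^2\lambda)^2(m-1)+o(1).
\]
Insert this and Lemma \ref{lem:var} into Lemma \ref{lem:step}(c). We obtain, w.o.p.,
\begin{align*}
(1+\eps^2v)^2(m'-m)\ge{}&2\eps^2\big[\gamma v-\nu(m-1)\big]\\
&+\eps^4\big[\gamma v^2-\nu(v+\lambda)(m-1)+\alpha^2(\gamma+m/n)\big]-o(1).
\end{align*}
The first bracket equals $(1+\gamma)\nu+\gamma a_\phi+(\beta^2-\nu)m\ge\nu$. In the second, $\nu m\le\beta^2m=\gamma\alpha$ and $\lambda\le v$ give $\nu(v+\lambda)(m-1)\le2\gamma\alpha v$. That bracket is thus at least $\gamma(v-\alpha)^2+\alpha^2m/n$. Therefore
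\[
\frac{m'}{m}-1\ge\frac{2\eps^2\nu+\eps^4\alpha^2m/n}{m\,\big(1+\eps^2(\alpha+a_\phi+\nu)\big)^2}-o(1).
\]
With $\alpha=\beta^2m/\gamma$, the fraction is a continuous positive function of $m\in[1,\infty)$ that tends to $1/n$ at infinity. It has a positive lower bound, which depends on $\eps$ but not on $\ell$. Hence $m_2(\Sig_\ell)\ge e^{c\ell}$ w.o.p., and \eqref{eq:ranks} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
The equilibrium of \eqref{eq:ode} is $1+\gamma+\theta$, and $\theta=\gamma\lambda(1+\gamma+\theta)/\nu$. Define $\mu_0=1$ and
\begin{equation}\label{eq:moments}
\mu_k=\mu_{k-1}+\sum_{j=1}^{k-1}\mu_j\big(\theta\mu_{k-j}+\gamma\mu_{k-j-1}\big),\qquad k\ge1.
\end{equation}
Then $\mu_1=1$, $\mu_2=1+\gamma+\theta$, and every drift $\mathcal D_k$ of Lemma \ref{lem:step}(d) vanishes at the sequence $(\mu_j)$.

Put $\delta_k(\ell)=|m_k(\Sig_\ell)-\mu_k|$. Proposition \ref{prop:profile} gives the required bound on $\delta_2$, and it gives $m_j(\Sig_\ell)\le\Lambda^j$. For $k\ge3$, the drift $\mathcal D_k$ is $-k\nu m_k$ plus a polynomial in $m_2,\dots,m_{k-1}$. If $k\nu\eps^2\le1$, then w.o.p.\ for all $\ell<T^D$,
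\[
\delta_k(\ell+1)\le(1-k\nu\eps^2)\delta_k(\ell)+C_k\eps^2\sum_{j<k}\delta_j(\ell)+C_k\eps^3 .
\]
Induction on $k$ and summation over $\ell$ yield $\delta_k(\ell)\le C_k(\eps+e^{-c_k\eps^2\ell})$. If $k\nu\eps^2>1$, the same bound holds after enlarging $C_k$.

It remains to identify the $\mu_k$. By the bound just proved, they are limits of moments of probability measures on $[0,\Lambda]$. They are therefore the moments of such a measure, say $\tilde\mu$. By \eqref{eq:moments}, the function $\Psi(x)=\int y(x-y)^{-1}d\tilde\mu(y)$, which equals $\sum_{k\ge1}\mu_kx^{-k}$ for large $|x|$, satisfies
\[
(\gamma+\theta x)\Psi^2-(x-1-\gamma)\Psi+1=0 .
\]
The discriminant is $(x-x_-)(x-x_+)$. The Stieltjes transform of $\tilde\mu$ is $(1+\Psi)/x$, which is bounded near every point of $(0,\infty)$. Stieltjes inversion gives the density in \eqref{eq:wachter} on that half-line. For $x<0$, the condition $\Psi\sim1/x$ at $-\infty$ selects the root
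\[
2/\Psi=x-1-\gamma-\sqrt{(x-x_-)(x-x_+)} .
\]
Hence $\tilde\mu((0,\infty))=-\Psi(0^-)=1/\max(1,\gamma)$, and $\tilde\mu=\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Consider one layer with input $\bX\in\cX_\Lambda$ and a direction $\bU$ with rows $u_i\perp x_i$. A dot denotes the derivative along $\bU$. Write $\bF=\bH_*\bW/\sqrt d$, where $\bH_*$ is $\bH$ with $\sqrt d\bA_h^\perp$ in place of $\bB_h$. We claim that
\begin{equation}\label{eq:Hdot}
\E\|\dot\bF\|_F^2=\E\|\dot\bH_*\|_F^2\le C_\Lambda\|\bU\|_F^2 .
\end{equation}
For the MLP block this follows from the bound on $\phi'$. An attention block has derivative $\sqrt d(\bA^\perp\bU+\dot\bA\bX)$, where $\bA=\softmax(\bS)$. Lemma \ref{lem:lip} and the bound $\|\bA^\perp\|\le\sqrt T$ give $\E\|\sqrt d\bA^\perp\|^2\le C_\Lambda$. Next, $\dot A_{ij}=A_{ij}(\dot S_{ij}-\sum_kA_{ik}\dot S_{ik})$. Jensen's inequality gives $TA_{ij}\le\exp(S_{ij}-T^{-1}\sum_kS_{ik})$, which has bounded moments of each fixed order, and $\|\dot S_{ij}\|_{L^p}\le C_p(|u_i|+|u_j|)$. By the inequalities of H\"older and Minkowski,
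\[
\|T\dot A_{ij}\|_{L^2}\le C\Big(|u_i|+|u_j|+\frac1T\sum_k|u_k|\Big).
\]
So $\E\|\dot\bA\|_F^2\le C\|\bU\|_F^2/T$, which proves \eqref{eq:Hdot}.

Let $z_i=x_i+\eps F_i$. The derivative $\bU'$ of the output has rows orthogonal to the new tokens, and
\[
|u_i'|^2=|z_i|^{-2}\big(|\dot z_i|^2-|z_i|^{-2}\langle z_i,\dot z_i\rangle^2\big).
\]
By Lemma \ref{lem:step}(a) and $v\ge\beta^2/\gamma-o(1)$, w.o.p.\ $1\le|z_i|^2\le1+C_\Lambda\eps^2$ and $|F_i|\le C_\Lambda$ for all $i$. On this event $\|\bU'\|_F^2\le\|\bU+\eps\dot\bF\|_F^2$, and the right-hand side has mean at most $(1+C_\Lambda\eps^2)\|\bU\|_F^2$. By Proposition \ref{prop:profile}, w.o.p.\ all $\ell$ layers have inputs in $\cX_\Lambda$. Iterating on the intersection of these events and applying Markov's inequality gives the upper bound.

For the lower bound, write $\langle z_i,\dot z_i\rangle=\eps\zeta_i+\eps^2\langle F_i,\dot F_i\rangle$ with $\zeta_i=\langle F_i,u_i\rangle+\langle x_i,\dot F_i\rangle$. For small $\eps$, on the same event, $\langle z_i,\dot z_i\rangle^2\le2\eps^2\zeta_i^2+\eps^2|\dot F_i|^2$. Hence
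\[
(1+C_\Lambda\eps^2)\|\bU'\|_F^2\ge\|\bU\|_F^2+2\eps\langle\bU,\dot\bF\rangle-2\eps^2\sum_i\zeta_i^2 .
\]
Integrating over $\bW$ first gives $\E\langle\bU,\dot\bF\rangle^2\le C_\Lambda\|\bU\|_F^4/d$ and $\E\sum_i\zeta_i^2\le C_\Lambda\|\bU\|_F^2/d$. The last two terms are thus $o(\|\bU\|_F^2)$ in probability, and we iterate $\ell$ times.
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

The first lemma shows that the log-normal tails of attention can be cut at a \textit{constant} level at a small cost in operator norm. The Maurey--Pisier inequality is applied to scalar quadratic forms in \cite{hk}; here we apply it to the whole matrix. We drop the index of the head.

\begin{lemma}[Lipschitz approximation of attention]\label{lem:lip}
Let $\bX\in\cX_\Lambda$. Then $\E\bB=0$. For every $\eta>0$ there is a function $\widehat\bB$ of $(\bW^Q,\bW^K)$, Lipschitz for the Frobenius norms with constant $C_{\Lambda,\eta}/\sqrt T$, such that $\|\bB-\widehat\bB\|\le\eta$ both w.o.p.\ and in $L^4$. Moreover, w.o.p.,
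\[
\|\bB\|\le C_\Lambda,\qquad\|\sqrt d\,\bA^\perp-\bB\|=o(1).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: entries and row averages.} All $S_{ij}$ have the same law, with $\E e^{tS_{ij}}=(1-t^2\beta^2/d_{qk})^{-d_{qk}/2}$. Consequently $\E g(\bS)\bPi=0$ for every integrable entrywise function $g$, and in particular $\E\bB=0$. Let $R_T=(\log T)^{3/4}$. Chernoff's bound with $t=\sqrt{\log T}$ shows that $\max_{ij}|S_{ij}|\le R_T$ w.o.p.

Given the $i$-th row $q_i$ of $\bX\bW^Q$, the $i$-th row of $\bS$ is $b_i\bX\xi$, with $b_i=\beta|q_i|/\sqrt{d_{qk}}$ and $\xi$ standard Gaussian. For $t\in\{1,3\}$ and $b_i\le2\beta$, the average $T^{-1}\sum_je^{t\min(S_{ij},R_T)}$ is a $T^{-1/2+o(1)}$-Lipschitz function of $\xi$ with conditional mean $e^{t^2b_i^2/2}+o(1)$. Apply (T1) to this function and to $b_i$. For every $\eta>0$, outside an event of probability $e^{-\sqrt T}$,
\begin{equation}\label{eq:rows}
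\Big|\frac1T\sum_je^{t\min(S_{ij},R_T)}-e^{t^2\beta^2/2}\Big|\le\eta\qquad\text{for all }i\text{ and }t\in\{1,3\}.
\end{equation}
The same holds for columns, since $\bS^\top$ has the law of $\bS$.

\textit{Step 2: the tail.} For a constant $R>0$, let $f_R(x)=f(\min(x,R))$ and $g=f_{R_T}-f_R$. Then
\[
|g'(x)|\le e^{R_T}=T^{o(1)},\qquad g'(x)^2\le e^{-R}e^{3\min(x,R_T)} .
\]
Let $p=\lceil\log^2T\rceil$ and let $\dot\bW^Q,\dot\bW^K$ be independent copies of the weights. By (T2),
\[
\E\|g(\bS)-\E g(\bS)\|^p\le(\pi/2)^p\,\E\|g'(\bS)\circ\dot\bS\|^p,\qquad
\dot\bS=\frac{\beta}{\sqrt{d_{qk}}}\bX\big(\dot\bW^Q(\bW^K)^\top+\bW^Q(\dot\bW^K)^\top\big)\bX^\top .
\]
Given $(\bW^Q,\bW^K)$, the matrix $\dot\bS$ is a centred Gaussian vector of $\R^{T\times T}$. Its covariance is at most $L^2$ times the identity, where $L=\beta\Lambda d_{qk}^{-1/2}(\|\bW^Q\|+\|\bW^K\|)$. Adding an independent centred Gaussian matrix to $\dot\bS$ therefore produces $L\bG$, with $\bG$ standard Gaussian. By Jensen's inequality we may replace $\dot\bS$ by $L\bG$ in the upper bound.

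Now apply (T3) conditionally with $\bM=g'(\bS)$. By \eqref{eq:rows}, its rows and columns have length at most $Ce^{-R/2}\sqrt T$ outside an event of probability $2e^{-\sqrt T}$. They always have length at most $e^{R_T}\sqrt T$. Also $\|L\|_{L^{2p}}\le C\Lambda$ by (T1). The Cauchy--Schwarz inequality gives
\[
\big(\E\|g(\bS)-\E g(\bS)\|^p\big)^{1/p}\le C\Lambda\big(e^{-R/2}+o(1)\big)\sqrt T .
\]
By Markov's inequality and Step 1, w.o.p.\ $\|g(\bS)\bPi\|\le C\Lambda e^{-R/2}\sqrt T$.

\textit{Step 3: the approximation.} Project $\bW^Q$ and $\bW^K$, in the Frobenius metric, onto the convex set $\{\|\cdot\|\le3\sqrt d\}$, and let $\widehat\bS$ be the resulting scores. The projections are $1$-Lipschitz, so $\widehat\bS$ is $C\Lambda$-Lipschitz. Hence $\widehat\bB=(\sqrt d/T)f_R(\widehat\bS)\bPi$ is $C\Lambda e^R/\sqrt T$-Lipschitz. W.o.p.\ the projections change nothing and $\bB-\widehat\bB=(\sqrt d/T)g(\bS)\bPi$, whose norm is at most $\eta/2$ if $R$ is large. Since $\|\bB-\widehat\bB\|$ has a polynomially bounded $L^8$ norm, the $L^4$ bound follows.

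Taking $\eta=1$ gives $\|\E\widehat\bB\|\le1$. Concentration and the net in (T1) give $\|\widehat\bB-\E\widehat\bB\|\le C_\Lambda$ w.o.p., and hence $\|\bB\|\le C_\Lambda$ w.o.p. Finally, $\bA^\perp=\softmax(\bS)\bPi$, so $\sqrt d\bA^\perp=\mathbf D^{-1}\bB$, where the diagonal matrix $\mathbf D$ holds the row averages of $f(\bS)$. By Step 1, $\|\mathbf D-\bI\|=o(1)$ w.o.p.
\end{proof}

\begin{lemma}[Concentration of the branch covariance]\label{lem:conc}
Let $\bX\in\cX_\Lambda$ and $\eta>0$. There are $c_{\Lambda,\eta}>0$ and an event $\mathcal G$ of overwhelming probability, independent of $\bW$, on which $\|\bH\|\le C_\Lambda$, such that for every unit vector $u$,
\[
\Prob\big(\mathcal G\cap\{|u^\top(\Gam-\Gbar)u|>\eta\}\big)\le e^{-c_{\Lambda,\eta}T}.
\]
Moreover, $\tr\Gam^2=\E\tr\Gam^2+o(1)$ w.o.p.
\end{lemma}

\begin{proof}
The MLP block of $\bH$ is centred and $C_\Lambda/\sqrt T$-Lipschitz, so (T1) bounds its norm by $C_\Lambda$ w.o.p. Together with Lemma \ref{lem:lip}, this gives $\|\bH\|\le C_\Lambda$ w.o.p.\ and in $L^4$. For each $\delta>0$, that lemma also gives a $C_{\Lambda,\delta}/\sqrt T$-Lipschitz matrix $\widehat\bH$ with $\|\bH-\widehat\bH\|\le\delta$ w.o.p.\ and in $L^4$. Let $\mathcal G$ be the event that both norm bounds hold.

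Take either $N(\bH)=|\bH^\top u|$ and $p=2$, or $N(\bH)=(\tr(\bH\bH^\top)^2)^{1/4}$ and $p=4$. Each $N$ is a seminorm bounded by the operator norm. By (T1), $N(\widehat\bH)$ is within $\delta$ of its mean outside an event of probability $e^{-c_{\Lambda,\delta}T}$, and its mean is within $o(1)$ of its $L^p$ norm. That norm is within $\delta$ of $\|N(\bH)\|_{L^p}$. So on $\mathcal G$, outside the exceptional event, $N(\bH)$ is within $4\delta$ of $\|N(\bH)\|_{L^p}$. Both numbers are at most $C_\Lambda$. Raising them to the power $p$ and choosing $\delta$ small proves the two claims.
\end{proof}

\begin{lemma}[Fluctuations of the branch covariance]\label{lem:var}
Along any sequence of $\bX\in\cX_\Lambda$ with $r\to0$,
\[
\E\tr(\Gam-\Gbar)^2\ge\alpha^2(\gamma+m/n)-o(1).
\]
\end{lemma}

\begin{proof}
The left-hand side is $T^{-1}\sum_{ij}\Var\Gamma_{ij}$. The blocks of $\bH$ are independent, so $\Var\Gamma_{ij}\ge n^{-1}\Var G$, with $G$ as in \eqref{eq:G} and $\rho=\Sigma_{ij}$. It suffices to show that $T\Var G\ge\alpha^2(n\gamma+m)-o(1)$ whenever $\rho\to0$. Passing to a subsequence, we may assume that $m$ converges. We split the variance by conditioning on $(q,q')$.

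\textit{Variance of the conditional mean.} By the central limit theorem, $\sqrt{d_{qk}}(c-\beta^2\rho)$ converges in law to $\mathcal N(0,\beta^4)$, and $\sqrt{d_{qk}}(w-1)$ is tight. Also $\psi(\beta^2\rho)\to0$, $\psi'(\beta^2\rho)=m+o(1)$, and $\psi''=O_\Lambda(1)$ near zero. Hence $\sqrt{d_{qk}}\,(w\psi(c)-\psi(\beta^2\rho))$ is asymptotically $\mathcal N(0,\beta^4m^2)$. The variance is lower semicontinuous under convergence in law, and $T/d_{qk}\to n\gamma$. So \eqref{eq:condG} gives
\[
T\Var\E[G\mid q,q']\ge n\gamma\alpha^2-o(1).
\]

\textit{Conditional variance.} Given $(q,q')$, we have $z=b\bX\xi$ and $z'=b'\bX\xi'$, where $\xi,\xi'\in\R^d$ are $\varrho$-correlated with $\varrho=c/(bb')$. Test $G$ against
\[
J=(\xi-\varrho\xi')^\top\bX^\top\bX(\xi'-\varrho\xi),\qquad\Var(J\mid q,q')=(1-\varrho^2)^2(1+\varrho^2)\,Tm\le Tm .
\]
Tilting the law of $(\xi,\xi')$ by $f(z_i)f(z'_j)$ leaves its covariance unchanged. It shifts $\xi-\varrho\xi'$ by $(1-\varrho^2)bx_i$ and $\xi'-\varrho\xi$ by $(1-\varrho^2)b'x_j$. Therefore
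\[
\Cov(G,J\mid q,q')=\gamma_T^{-1}w\,bb'(1-\varrho^2)^2\,\frac1T\sum_{ij}P_{ij}e^{c\Sigma_{ij}}(\Sig^2)_{ij}.
\]
Here $c\to0$ in probability, $T^{-1}\sum_{ij}|P_{ij}(\Sig^2)_{ij}|\le\Lambda^3$, and $\tr(\bP\Sig^2)=m_3+o(1)$. So the covariance equals $\beta^2m_3/\gamma+o(1)$ in probability. Since $m_3=m_1m_3\ge m^2$, we have $\beta^2m_3/\gamma\ge\alpha m$. The Cauchy--Schwarz inequality gives $T\Var(G\mid q,q')\ge\alpha^2m-o(1)$ in probability. The left-hand side is non-negative, so the same bound holds in expectation.
\end{proof}

\begin{lemma}[One layer]\label{lem:step}
Let $\bX\in\cX_\Lambda$, fix $\eps>0$, and let $\Sig'$ be the covariance of the output of one layer. The following hold w.o.p.
\begin{enumerate}
\item[(a)] We have $\|\bY\|\le C_\Lambda$ and $\|\bF(\bX)-\bY\|=o(1)$. Every row of $\bX+\eps\bF(\bX)$ has squared length $1+\eps^2v+o(1)$, and
\[
\big\|\Sig'-(1+\eps^2v)^{-1}(\bX+\eps\bY)(\bX+\eps\bY)^\top\big\|=o(1).
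\]
\item[(b)] $r(\Sig')\le r\big(1-\eps^2s(1-r)/(1+\eps^2v)\big)+o(1)$.
\item[(c)] $(1+\eps^2v)^2m_2(\Sig')=\tr(\Sig+\eps^2\Gbar)^2+\gamma(2\eps^2v+\eps^4v^2)+\eps^4\E\tr(\Gam-\Gbar)^2+o(1)$.
\item[(d)] Suppose $r\le\eps\le1$. For all $i$ and each fixed $k\ge2$,
\begin{align*}
(\Sig'^2)_{ii}&=(\Sig^2)_{ii}+2\eps^2\big[\nu-\nu(\Sig^2)_{ii}+\gamma(\lambda+\nu)\big]+O_\Lambda(\eps^3),\\
m_k(\Sig')&=m_k+\eps^2\mathcal D_k+O_{\Lambda,k}(\eps^3),
\end{align*}
where $m_j=m_j(\Sig)$ and
\[
\mathcal D_k=k\nu(m_{k-1}-m_k)+k\gamma\sum_{j=1}^{k-1}m_j\big(\lambda m_{k-j}+\nu m_{k-j-1}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemmas \ref{lem:lip} and \ref{lem:conc}, with $\|\bW\|\le C\sqrt d$ w.o.p., give the first two bounds in (a). Put $\Del=\bX\bY^\top+\bY\bX^\top$, so that
\[
(\bX+\eps\bY)(\bX+\eps\bY)^\top=\Sig+\eps\Del+\eps^2\bY\bY^\top .
\]
Condition on $\bH$ with $\|\bH\|\le C_\Lambda$. A bilinear form in a fixed product of $\bX$, $\bY$ and their transposes is a polynomial in $\bW$. It is $O_\Lambda(T^{-1/2})$-Lipschitz on the convex set $\{\|\bW\|\le C\sqrt d\}$. Composing it with the projection onto this set and applying (T1), we see that it equals its conditional mean up to $o(1)$ w.o.p. Normalised traces are averages of such forms.

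Products of odd degree in $\bY$ have conditional mean zero. For a deterministic $\bM$ of bounded norm, Wick's formula gives, up to $O_\Lambda(1/T)$ in operator norm,
\begin{gather*}
\E[\bY\bY^\top\mid\bH]=\Gam,\qquad\E[(\bY\bY^\top)^2\mid\bH]=\Gam^2+\gamma_T\tr(\Gam)\Gam,\\
\E[\Del\bM\Del\mid\bH]=\gamma_T\big(\tr(\bM\Gam)\Sig+\tr(\bM\Sig)\Gam\big).
\end{gather*}
By Lemma \ref{lem:conc} and polarisation, we may replace $\Gam$ by $\Gbar$ in every bilinear form or normalised trace that is linear in $\Gam$. We may also replace $\tr\Gam^2$ by $\tr\Gbar^2+\E\tr(\Gam-\Gbar)^2$.

In particular, the $(i,j)$ entry of $\Sig+\eps\Del+\eps^2\bY\bY^\top$ is $\Sigma_{ij}+\eps^2\overline\Gamma_{ij}+o(1)$. The diagonal entries give the rest of (a). The others give (b), because $|\overline\Gamma_{ij}|\le\kappa_0+\kappa_1r+sr^2$ and $\kappa_1+s\le v$. Expanding $\tr(\Sig+\eps\Del+\eps^2\bY\bY^\top)^2$ and using $\tr\Gbar=v$ gives (c).

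For (d), part (a) yields $\Sig'=\Sig+\eps\Del+\eps^2(\bY\bY^\top-v\Sig)+O_\Lambda(\eps^3)$ in operator norm, since $o(1)\le\eps^3$ for large $T$. The formulae above then give
\begin{align*}
(\Sig'^2)_{ii}&=(\Sig^2)_{ii}+2\eps^2\big[(\Sig\Gbar)_{ii}-v(\Sig^2)_{ii}+\gamma v\big]+O_\Lambda(\eps^3),\\
m_k(\Sig')&=m_k+k\eps^2\tr\big(\Sig^{k-1}(\Gbar-v\Sig)\big)+\frac{k\eps^2}2\sum_{i+j=k-2}\tr(\Sig^i\Del\Sig^j\Del)+O_{\Lambda,k}(\eps^3),
\end{align*}
where $\tr(\Sig^i\Del\Sig^j\Del)=\gamma\big(m_{i+1}\tr(\Sig^j\Gbar)+m_{j+1}\tr(\Sig^i\Gbar)\big)+o(1)$. Substituting \eqref{eq:columns} with $r\le\eps$ completes the proof.
\end{proof}

The last lemma shows that no large outlier can form while the second moment stays bounded. We follow the energy $u^\top\Sig_\ell u$ in each fixed direction and control its excursions well enough to take a union bound over exponentially many directions.

\begin{lemma}[The gap does not reopen]\label{lem:edge}
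Let $M\ge\Lambda_0$, and let $\tau_M$ be the first layer with $m_2(\Sig_\ell)>M$. There are $\Lambda,\eps_0>0$, depending on $M$, such that for every $\eps\le\eps_0$ and $D>0$, w.o.p.
\[
\|\Sig_\ell\|\le\Lambda\quad\text{and}\quad r(\Sig_\ell)\le\eps\qquad\text{for all }\ell\le\min(\tau_M,T^D).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: constants.} Put $\bar\lambda=\lambda(M)+1$ and $M_1=\max\{\Lambda_0,\,2+\gamma(\bar\lambda+\nu)/\nu\}$. Call $\bX$ \textit{good} if
\begin{equation}\label{eq:good}
m_2(\Sig)\le M,\qquad r(\Sig)\le\eps,\qquad\max_i(\Sig^2)_{ii}\le M_1,\qquad\|\Sig\|\le\Lambda .
\end{equation}
If $\Lambda\eps$ is small and $T$ is large, Proposition \ref{prop:kernel} and \eqref{eq:loewner} show that every good $\bX$ satisfies
\begin{equation}\label{eq:goodbounds}
\kappa_1\le\bar\lambda,\qquad\nu/2\le s\le2\nu,\qquad\Gbar+\bI\preceq\kappa_1\Sig+C_1\bI,
\end{equation}
where $C_1$ depends on $M$ but \textit{not on $\Lambda$}. We may therefore define, in this order,
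\[
p=\min\{1,\nu/(8\bar\lambda)\},\qquad z_*=\max\{\Lambda_0,16C_1/\nu\},\qquad\Lambda=4z_*e^{8\gamma/p},
\]
and then take $\eps_0$ small in terms of $\Lambda$.

The input is good for large $T$. Let $\tau$ be the first layer that is not good, or $\lfloor T^D\rfloor$ if that is smaller. It suffices to show that, w.o.p., the last three conditions in \eqref{eq:good} still hold at layer $\tau$, for then $\tau=\min(\tau_M,\lfloor T^D\rfloor)$.

Two of them are preserved by a single step. For a good input, Lemma \ref{lem:step}(b) and $s\ge\nu/2$ give $r(\Sig')\le\eps$ w.o.p. Lemma \ref{lem:step}(d) and the choice of $M_1$ give $(\Sig'^2)_{ii}\le M_1-2\nu\eps^2+O_\Lambda(\eps^3)\le M_1$ w.o.p. It remains to bound $\|\Sig_\tau\|$.

\textit{Step 2: one direction and one layer.} For a good $\bX$, let $\mathcal G$ be the event of Lemma \ref{lem:conc} with $\eta=1$. Let $\mathcal E$ be the event that $\mathcal G$ holds, that $\|\bY\|\le C_\Lambda$, and that the norm displayed in Lemma \ref{lem:step}(a) is at most $\eps^4$. Then $\mathcal E$ has overwhelming probability, and on it
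\begin{equation}\label{eq:jump}
\|\Sig'-\Sig\|\le C_\Lambda\eps\le z_* .
\end{equation}
Fix a unit vector $u$; note that $\mathcal E$ does not depend on it. Write $z=u^\top\Sig u$ and $z'=u^\top\Sig'u$. We claim that
\begin{equation}\label{eq:super}
\E\big[(z'/z)^{pd/2}\,\mathbf 1_{\mathcal E}\big]\le1\qquad\text{whenever }z\ge z_* .
\end{equation}

Let $y=u^\top\Gam u$, and let $\E_\bW$ denote expectation over $\bW$ alone. Given the other weights, $\bY^\top u$ has law $\mathcal N(0,y\bI/d)$, while $|\bX^\top u|^2=z$. For $t\ge0$ with $t\eps^2y<1$,
\[
\E_\bW\exp\Big(\frac{td}2\big|\bX^\top u+\eps\bY^\top u\big|^2\Big)=(1-t\eps^2y)^{-d/2}\exp\Big(\frac{tdz}{2(1-t\eps^2y)}\Big).
\]
Take $t=p/(z(1+\eps^2v))\le1$ and use $z'/z\le e^{z'/z-1}$. On $\mathcal G$ we have $y\le C_\Lambda$, and so
\begin{align}
\frac2d\log\E_\bW\big[(z'/z)^{pd/2}\mathbf 1_{\mathcal E}\big]
&\le-\log(1-t\eps^2y)+\frac{p}{(1+\eps^2v)(1-t\eps^2y)}-p+p\eps^4\notag\\
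&=p\eps^2\Big((1+p)\frac yz-v\Big)+O_\Lambda(\eps^4).\label{eq:logmgf}
\end{align}
Suppose first that $y\le u^\top\Gbar u+1$. By \eqref{eq:goodbounds}, $y\le\kappa_1z+C_1$. Since $v\ge\kappa_1+s$,
\[
(1+p)\frac yz-v\le p\bar\lambda+\frac{2C_1}{z_*}-s\le-\frac\nu4,
\]
so \eqref{eq:logmgf} is at most $-p\nu\eps^2/8$. By Lemma \ref{lem:conc}, the remaining part of $\mathcal G$ has probability at most $e^{-c_\Lambda T}$, with $c_\Lambda$ independent of $\eps$. There \eqref{eq:logmgf} is at most $C_\Lambda\eps^2$. The expectation in \eqref{eq:super} is therefore at most
\[
e^{-p\nu\eps^2d/16}+e^{C_\Lambda\eps^2d-c_\Lambda T},
\]
which is less than one if $\eps_0$ is small and $T$ is large. This proves the claim.

\textit{Step 3: all directions and all layers.} Let $\mathcal E_\ell$ be the event $\mathcal E$ for layer $\ell$. W.o.p., $\mathcal E_\ell$ holds for all $1\le\ell\le\tau$. Suppose that this happens and that $\|\Sig_\tau\|>\Lambda$. Then some $u$ in the net of (T1) has $z_\tau>\Lambda/2$, where $z_\ell=u^\top\Sig_\ell u$. Since $z_0\le z_*$, \eqref{eq:jump} shows that there is $j\le\tau$ with $z_j\le2z_*$ and $z_j,\dots,z_\tau>z_*$.

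Fix $u$ and $j$, and condition on the first $j$ layers, with $j\le\tau$ and $z_j\le2z_*$. Consider the process
\[
z_\ell^{pd/2}\prod_{i=j+1}^{\ell}\mathbf 1_{\mathcal E_i},\qquad\ell\ge j,
\]
stopped at $\tau$ or as soon as $z_\ell\le z_*$. By \eqref{eq:super} it is a non-negative supermartingale. The maximal inequality bounds the probability that it reaches $(\Lambda/2)^{pd/2}$ by $(4z_*/\Lambda)^{pd/2}=e^{-4\gamma d}$. There are at most $9^TT^D$ pairs $(u,j)$, and $9^TT^De^{-4\gamma d}\le e^{-T}$ for large $T$. Hence $\|\Sig_\tau\|\le\Lambda$ w.o.p.
\end{proof}

\end{document}
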